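# Cryptographic Limits on Learning Causal Trees via Qualitative Experimentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean causal trees with known structure and latent internal nodes can be learned from random examples and exact-probability experiments, at a cost that does not depend on the accuracy $\gamma$. We ask whether this remains true when experiments are *qualitative*: they report only the more probable value of the target (a label), or which of two inputs makes the target more probable (a comparison). Assuming a local pseudorandom generator with polynomial stretch, it does not. For every $c$ there is a $C$ such that no polynomial-time distribution-free learner can predict the labels of $n$-leaf trees from $n^c$ examples and qualitative experiments. This holds even if the examples carry exact probabilities and every input has a target probability more than $n^{-C}$ away from $1/2$. For label experiments it holds on *every* binary tree structure, including a chain. Two simple algorithms show that the threshold is sharp. Under the same assumption, polynomial time is attainable exactly when the margin on all inputs (for labels) or the required accuracy (for comparisons) is at least inverse polynomial.

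## Introduction

Experiments can remove computational obstacles to learning. A deterministic Boolean tree with latent internal nodes is cryptographically hard to learn from random examples, even when its structure is given (Pitt and Warmuth 1990; Kearns and Valiant 1994). It becomes easy if the learner can also ask for the label of any input (Tadepalli and Russell 1998). Tadepalli, Barrie, and Russell (2019) carried this idea over to probabilistic trees. Their bounds on examples, experiments, and time are fixed polynomials in the size of the tree, and none involves the accuracy $\gamma$ of the predicted probabilities.

Their extension also strengthens the experiments, which now return exact probabilities. We study how far this requirement can be weakened. The direct analogue of a membership query reports the more probable value of the target. Another natural experiment reports the direction of a causal effect without its size. Both are free of sampling noise, so one might hope to keep a cost that is independent of $\gamma$, or logarithmic in $1/\gamma$.

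Earlier work supports this hope. Examples and label queries suffice for read-once formulas (Angluin, Hellerstein, and Karpinski 1993) and for trees of perceptrons (Hancock, Golea, and Marchand 1994). For halfspaces, the number of labels and comparisons needed grows only logarithmically with the inverse margin (Kane et al. 2017). Exact value queries suffice for arithmetic read-once formulas (Bshouty, Hancock, and Hellerstein 1995) and for multiplicity tree automata, which include causal trees (Habrard and Oncina 2006; Marušić and Worrell 2015).

The closest negative results concern richer models or weaker learners. Angluin and Kharitonov (1995) proved hardness with label queries for read-thrice formulas and intersections of automata. The latter result extends to chains of latent variables with polynomially many states. Their targets contain a separate component that detects useless queries. A Boolean tree has no evident room for one, since it reads each input once and passes one bit along each edge. Daniely and Vardi (2021) derived many hardness results from local pseudorandom generators, including one for sparse polynomial threshold functions, but their learners cannot experiment. We know of no previous hardness result for Boolean causal trees of known structure with label or comparison experiments.

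We prove that, if such generators exist, no efficient learner can manage with $\mathrm{poly}(n)\cdot(1/\gamma)^{o(1)}$ examples and qualitative experiments. For labels, no binary tree structure escapes the bound. In particular it applies to two-state probabilistic automata with position-dependent transitions. We also show that $\mathrm{poly}(n,1/\gamma)$ suffices, provided in the case of labels that the tree has margin $\gamma$ on all inputs.

Our construction uses the same nodes to check a query and to compute a secret function. Natural inputs consist of several copies of one string, and the tree computes a product on each copy. Each product is a known quantity with a tiny secret perturbation. When the copies agree, the known parts cancel exactly, and polynomial interpolation assembles the perturbations into a pseudorandom bit. When an experiment makes the copies disagree, the known parts decide the answer. The size of the effect would expose the perturbations, but its sign does not.

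## Problem Setup

A *structure* is a rooted tree with $n$ leaves in which each internal node has two parents, namely its direct causes. A *causal tree* adds a conditional probability table (CPT) at each internal node. All variables are Boolean. The leaves are the inputs, the root is the target, and the other nodes are latent. We write $f(x)=P(target=1\mid x)$. The *margin* of the tree is the minimum of $|f(x)-1/2|$ over all $x\in\{0,1\}^n$.

Let $y$ assign values to the leaves under a node $v$, and let $p_v(y)=P(v=1\mid y)$. A *context* $\bar y$ assigns values to the remaining leaves. Conditioning on $v$ gives numbers $f_0(\bar y),f_1(\bar y)\in[0,1]$ such that

$$f(y,\bar y)=f_0(\bar y)+\big(f_1(\bar y)-f_0(\bar y)\big)\,p_v(y).\tag{1}$$

The learner knows the structure. It receives examples $(x,f(x))$, with $x$ drawn from an arbitrary distribution $D$. It may run one or both of the following experiments on inputs of its choice:

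$$\mathrm{LABEL}(x)=\mathrm{sign}\big(f(x)-\tfrac12\big),\qquad \mathrm{CMP}(x,x')=\mathrm{sign}\big(f(x)-f(x')\big),$$

where $\mathrm{sign}(0)=0$. Its hypothesis may be any circuit. An *$\epsilon$-predictor* disagrees with LABEL with probability at most $\epsilon$ under $D$. An *$\epsilon$–$\gamma$ model* differs from $f$ by more than $\gamma$ with probability at most $\epsilon$ (Kearns and Schapire 1994). If the margin exceeds $\gamma$, thresholding an $\epsilon$–$\gamma$ model gives an $\epsilon$-predictor.

The label functions on a given structure have VC dimension $O(n\log n)$, whatever the margin (Goldberg and Jerrum 1995). Our lower bound must therefore be computational.

**Assumption 1** *There are constants $d$ and $\tau>0$ and maps $G:\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\tau}\rceil}$, one for each $\lambda$, with two properties. Each output bit depends on at most $d$ input bits. Polynomial-size circuits have negligible advantage in distinguishing the output on a uniform seed from a uniform string.*

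This is the standard assumption of a local generator with polynomial stretch (Goldreich 2000; Ishai et al. 2008; Jain, Lin, and Sahai 2021). By composing a constant number of these maps and truncating, we may take the output length to be $\lambda^2$, with a larger constant $d$.

## Formula Form of Causal Trees

We first show that causal trees can be designed with signed real numbers. The argument is the rescaling behind the control normal form of Tadepalli, Barrie, and Russell (2019), applied to numbers that need not be probabilities.

**Definition 1** *A tree formula on a structure gives each leaf two real values, one for each setting of its input. It gives each internal node a gate, which is a function of the two parents' values that is affine in each. We write $F_v(x)$ for the value at $v$ and $F(x)$ for the value at the root.*

**Lemma 1** *If a tree formula satisfies $|F(x)|\le H$ for all $x$, where $H>0$, then some causal tree on the same structure has $f=\frac12+\frac{F}{2H}$.*

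**Proof:** We associate a number $\ell_v(t)$ with each node $v$ and bit $t$. At a leaf these are its two values. At the root they are $-H$ and $H$. Elsewhere, $\ell_v(0)$ and $\ell_v(1)$ are the minimum and maximum of $F_v$.

Let $v$ have parents $v',v''$. Their leaves are disjoint, so each pair $(\ell_{v'}(t'),\ell_{v''}(t''))$ is attained on some input. The gate's value on that pair therefore equals $(1-p)\ell_v(0)+p\,\ell_v(1)$ for some $p\in[0,1]$. Take this $p$ as the CPT entry for $(t',t'')$.

Given $x$, the two parents are independent, and the gate is affine in each argument. By induction, the expectation of $\ell_v$ at the random value of $v$ is $F_v(x)$. At the root this says $-H+2Hf(x)=F(x)$. □

The next lemma lets us combine several integer tests into one.

**Lemma 2** *Let $B_1,\dots,B_I$ be nonzero reals that can be ordered so that each is at least $2A+1$ times the next in absolute value. If $m_1,\dots,m_I\in[-A,A]$ are integers, not all zero, then $|\sum_i B_im_i|\ge\frac12\min_i|B_i|$.*

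**Proof:** Let $B$ be the largest $|B_i|$ with $m_i\neq0$. That term has absolute value at least $B$. The others total at most $AB\sum_{t\ge1}(2A+1)^{-t}=B/2$. □

## The Hard Trees

We build the hard trees in four stages. First we obtain a pseudorandom function from a constant number of table lookups. Next we recover it from products that barely depend on the secret. We then hide it from labels, and finally from comparisons.

Throughout, $r\ge1$ is a fixed integer and $\lambda$ grows. Constants may depend on $r$ and $d$. We put $s=\lambda^2$, $\Sigma=\{0,\dots,s-1\}$, and $[q]=\{1,\dots,q\}$.

### Building a pseudorandom function from lookups

We apply the construction of Goldreich, Goldwasser, and Micali (1986) at constant depth and include its memory addresses in the input. Applebaum and Raykov (2016) give related constructions of pseudorandom functions from local generators.

**Lemma 3** *Under Assumption 1, there are constants $K,q\ge2$ and a map $g:[q]^K\to\{-1,1\}$ such that the following exist for every $\lambda$.*

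1. *A set $V\subseteq\Sigma^K$ of size $\lambda^r$, defined by a constant number of equations $A(\sigma_k)=A'(\sigma_{k'})$, where $A,A':\Sigma\to[\lambda]$.*
2. *A random coloring $\chi=(\chi_1,\dots,\chi_K)$, with $\chi_k:\Sigma\to[q]$, for which the function*
$$h(\sigma)=g\big(\chi_1(\sigma_1),\dots,\chi_K(\sigma_K)\big)$$
*has a table $(h(\sigma))_{\sigma\in V}$ that polynomial-size circuits cannot distinguish from uniform.*

**Proof:** Split the output of $G$ into $\lambda$ strings $G_1,\dots,G_\lambda$ of length $\lambda$. For $u\in[\lambda]^r$ and a uniform seed $S_r$, put $S_t=G_{u_{t+1}}(S_{t+1})$ for $t=r-1,\dots,0$. Consider the first bit of $S_0$ as a function of $u$. Its whole table is generated by polynomially many applications of $G$. Replacing their outputs by uniform strings one at a time, starting from the seed, shows that the table is pseudorandom.

Pad each output bit of $G$ so that it reads exactly $d$ positions. Index the $K$ coordinates of $\sigma$ by the vertices of a complete $d$-ary tree of depth $r$, and identify $\Sigma$ with $[\lambda]^2$. A symbol $(i,j)$ at depth $t$ refers to bit $i$ of $S_t$ and, if $t<r$, records $j=u_{t+1}$. The equations are as follows.

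- The top vertex has $i=1$, and the vertices at depth $r$ have $j=1$.
- Vertices at the same depth have the same $j$.
- If a vertex holds $(i,j)$, the first component of its $m$-th successor is the $m$-th position read by bit $i$ of $G_j$.

Each has the required form, since constant maps and $k=k'$ are allowed. There is exactly one solution for each $u$.

At depth less than $r$, color $(i,j)$ by the $d$-ary predicate that computes bit $i$ of $G_j$. At depth $r$, color it by bit $i$ of the seed. This takes $q=2^{2^d}$ colors. Let $g$ evaluate the resulting tree of predicates and return the result as a sign, with arbitrary signs on the other color tuples. On the solution for $u$, this gives the first bit of $S_0$. □

The coloring is the only secret. We call a number or function *public* if it does not depend on the coloring and is computed by circuits of size $\lambda^{O(1)}$. We call a quantity *bounded* if its absolute value is at most $\lambda^{O(1)}$, uniformly over colorings and inputs.

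### Recovering the function from products

For example, let $Q(z)=(t_1+z\theta_1)(t_2+z\theta_2)$, with known $t_1,t_2$ and secret $\theta_1,\theta_2$. For small $\xi$, the values $Q(\xi)$, $Q(0)$, and $Q(-\xi)$ are all close to $t_1t_2$. Yet $Q(\xi)-2Q(0)+Q(-\xi)=2\xi^2\theta_1\theta_2$. Extracting a coefficient of a product in this way is an idea of Ben-Or (see Nisan and Wigderson 1997).

Let $b=\max(K,q)+1$ and $J=b^{K+1}$. Given tables $\alpha_k,\beta_k:\Sigma\to\mathbb Z$, define

$$\phi_k(a;z)=\alpha_k(a)+\beta_k(a)\,z+z^{\chi_k(a)b^k},\qquad Q_\sigma(z)=\prod_{k=1}^K\phi_k(\sigma_k;z).\tag{2}$$

The polynomial $Q_\sigma$ has degree less than $J$.

**Lemma 4** *There is a public linear functional $\Lambda$ on polynomials of degree less than $J$ such that $|\Lambda(z^e)|\le1$ for all $e<J$, and $\Lambda(Q_\sigma)=h(\sigma)$ for all $\sigma\in\Sigma^K$ and all tables $\alpha_k,\beta_k$.*

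**Proof:** Write $e=\sum_{k=0}^Ke_kb^k$ in base $b$. Set $\Lambda(z^e)=g(e_1,\dots,e_K)$ if $e_1,\dots,e_K\in[q]$, and $\Lambda(z^e)=0$ otherwise.

Expand the product in (2). No carries occur in the exponents. For $k\ge1$, the digit $e_k$ is $\chi_k(\sigma_k)$ if the third summand of $\phi_k$ was chosen, and zero otherwise. Only the product of all the third summands survives $\Lambda$, and it gives $h(\sigma)$. □

For distinct points $z_1,\dots,z_J$, let $w_j$ be the value of $\Lambda$ on the $j$-th Lagrange basis polynomial. Then

$$\sum_{j=1}^J w_j\,Q_\sigma(z_j)=h(\sigma).\tag{3}$$

Since $J$ is constant, the $w_j$ are bounded whenever the points and the inverses of their differences are bounded.

**Definition 2** *Suppose a public partial map decodes certain inputs, called valid, onto $V$. A family of tree formulas $F$, one for each coloring, hides $h$ from labels if:*

1. *$1\le|F(x)|\le H$ for all $x$, where $H$ is public and bounded;*
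2. *$F(x)=h(\sigma)$ whenever $x$ is valid and decodes to $\sigma$;*
3. *the sign of $F(x)$ is public on invalid inputs.*

*It also hides $h$ from comparisons if the sign of $F(x)-F(x')$ is public whenever at least one of $x,x'$ is invalid.*

### Hiding the function from labels

**Lemma 5** *The function $h$ can be hidden from labels on every structure with $n$ leaves, where $4^JKs\le n\le\lambda^{O(1)}$.*

**Proof:** *Layout.* Let $v_1$ be the root. From $v_j$, repeatedly step to the parent with more leaves, breaking ties arbitrarily. Let $v_{j+1}$ be the first node reached that has at most half the leaves of $v_j$. A single step loses at most half of the leaves, so $v_{j+1}$ has at least a quarter of them.

For $j\le J$, *region* $j$ consists of the leaves under $v_j$ but not under $v_{j+1}$. Region $J+1$ consists of the leaves under $v_{J+1}$. Every region has at least $Ks$ leaves. Choose $Ks$ of them in region $j$ and name their inputs $x_{j,k,a}$, for $k\in[K]$ and $a\in\Sigma$. All other leaves are ignored. An input is valid, and decodes to $\sigma\in V$, if $x_{j,k,a}=1$ exactly when $a=\sigma_k$.

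*Tests.* In (2), take $\alpha_k(a)=1$ and $\beta_k(a)=as^{k-1}$. The sum $\sum_k\beta_k(\sigma_k)$ then determines $\sigma$. Define a constant number of integer-valued tests $m_1,\dots,m_I$ of three kinds.

- For $i\le J$, the copy test is $m_i=\sum_{k,a}\beta_k(a)(x_{i,k,a}-x_{i+1,k,a})$.
- Each equation of $V$ has a test $m_i=\sum_aA(a)x_{J+1,k,a}-\sum_aA'(a)x_{J+1,k',a}$.
- Each pair $(j,k)$ has a count test $m_i=\sum_ax_{j,k,a}-1$.

An input is valid exactly when all the tests vanish. Choose a bounded integer $B\ge2\max_{i,x}|m_i(x)|+1$. By Lemma 2, the public integer
$$E(x)=\sum_iB^im_i(x)$$
vanishes exactly on valid inputs.

*Formula.* Let $z_i=\xi B^i$, where $\xi>0$ is chosen below. Test $i$ contributes factors as follows.

- A copy test attaches $\phi_k(a;z_i)$ to $x_{i,k,a}$ and its inverse to $x_{i+1,k,a}$.
- An equation test attaches $1+z_iA(a)$ to $x_{J+1,k,a}$ and $(1+z_iA'(a))^{-1}$ to $x_{J+1,k',a}$.
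- A count test attaches $1+z_i$ to each of its leaves $x_{j,k,a}$. It also gives region $j$ the constant factor $(1+z_i)^{-1}$.

Let $X_j(x)$ be the product of the constant factors of region $j$ and the factors attached to those of its leaves that are set to 1. Put $Z_j=X_1\cdots X_j$. With the weights of (3) for $z_1,\dots,z_J$, and a number $W$ chosen below, define

$$F=\sum_{j=1}^Jw_jZ_j+W(Z_{J+1}-1).$$

In nested form,
$$F=-W+X_1\Big(w_1+X_2\big(w_2+\cdots+X_J(w_J+WX_{J+1})\cdots\big)\Big).$$
This is a tree formula on the given structure. A leaf has value 1 when set to 0, and the product of its factors when set to 1. Every gate multiplies its arguments, and the gates at $v_1,\dots,v_{J+1}$ then apply an affine map.

*Valid inputs.* Here the factors of each equation test and each count test cancel within their region. The factors of the copy tests telescope. Thus $Z_j=Q_\sigma(z_j)$ for $j\le J$, and $Z_{J+1}=1$. By (3), $F(x)=h(\sigma)$.

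*Invalid inputs.* There is a bounded integer $N$, independent of $\xi$, with the following property. There are at most $N$ factors, and if $\xi N\le1$, each has the form
$$(1+\xi e+\rho)^{\pm1},\qquad 0\le e\le N,\quad 0\le\rho\le(\xi N)^2,$$
where $e$ is a public integer. The coloring enters only through $\rho$, since its exponents in (2) are at least 2.

Over the factors present in $Z_{J+1}(x)$, the signed sum of the integers $e$ is $E(x)$. So for $\xi N^2\le1$, multiplying out gives
$$Z_j=1+O(\xi N^2),\qquad Z_{J+1}=1+\xi E(x)+O(\xi^2N^4),$$
with absolute implied constants. Take $1/\xi$ to be a large enough constant multiple of $N^4$. Then on all inputs,
$$0<Z_j\le2\quad(1\le j\le J+1),\qquad |Z_{J+1}-1-\xi E(x)|\le\xi/4.$$

The weights $w_j$ are now fixed and bounded. Set $W=(4/\xi)(1+2\sum_j|w_j|)$. It follows that
$$|F(x)-W\xi E(x)|\le W\xi/2.$$
On an invalid input $E(x)$ is a nonzero integer. Hence $F(x)$ has the sign of $E(x)$, and $|F(x)|\ge W\xi/2\ge1$. Finally, on every input $|F|$ is at most the bounded number $W+2\sum_j|w_j|$. □

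### Hiding the function from comparisons

Comparing two invalid inputs with the same value of $E$ could expose the secret perturbations. To defeat comparisons we must remove all such ties. We do so on a structure of our own choosing.

**Lemma 6** *For every $n$ with $(J+1)Ks\le n\le\lambda^{O(1)}$, there is a structure with $n$ leaves on which $h$ can be hidden from both labels and comparisons.*

**Proof:** *Layout.* A *block* is a chain with leaves $x_1,\dots,x_{s-1}$. Its symbol is the largest $a$ with $x_a=1$, or 0 if there is none. A block can compute any real table $\psi$ of its symbol, through the recurrence
$$y_0=\psi(0),\qquad y_a=x_a\psi(a)+(1-x_a)y_{a-1}.$$
Take $J+1$ groups of $K$ blocks. Join the blocks of each group by product gates and the groups by weighted sum gates. Add ignored leaves to reach $n$.

Every input now specifies a tuple $(\sigma^0,\dots,\sigma^J)$ of strings in $\Sigma^K$. Call the tuple *diagonal* if its strings are all equal. The input is valid if, in addition, that string lies in $V$.

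*A code without ties.* Combine the equations of $V$ using powers of $2\lambda+1$ as weights. By Lemma 2, this gives bounded integer tables $L_k$ such that $L(\sigma)=\sum_kL_k(\sigma_k)$ vanishes exactly on $V$.

We next choose bounded positive integers $t_k(a)$ so that $T(\sigma)=\prod_kt_k(\sigma_k)$ has two properties.

- (i) If $\sigma\ne\sigma'$ and $T(\sigma)-T(\sigma')=T(\pi)-T(\pi')$, then $(\sigma,\sigma')=(\pi,\pi')$.
- (ii) If $\sigma\neq\pi$ and they are not both in $V$, then $T(\sigma)L(\sigma)\ne T(\pi)L(\pi)$.

In the indeterminates $t_k(a)$, the $T(\sigma)$ are distinct monomials. The two properties therefore ask that at most $2s^{4K}$ nonzero polynomials of degree $K$ do not vanish. A nonzero polynomial of degree $K$ vanishes with probability at most $K/R$ at independent uniform values from $[R]$ (Schwartz 1980). So a suitable choice exists with $R=3Ks^{4K}$. Fix one, and let $T_{\max}$ be the maximum of $T$. Note that (i) makes $T$ injective.

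*Formula.* Put $B=2^J(4T_{\max}+1)$. For $0\le j\le J$, put
$$z_j=B^j,\qquad \Delta_j=\prod_{i\ne j}(z_j-z_i)^{-1}.$$
For a polynomial $p$ of degree at most $J$, the sum $\sum_j\Delta_jp(z_j)$ is its coefficient of $z^J$. The sum therefore vanishes when the degree is less than $J$.

Let $\Lambda'(p)$ be $\Lambda(p)$ plus the coefficient of $z$ in $p$. As in (3), interpolation gives bounded weights $w'_j$, with $w'_0=0$, such that $\sum_jw'_jp(z_j)=\Lambda'(p)$ for all $p$ of degree less than $J$.

In (2), take $\alpha_k=Ut_k$ and $\beta_k=t_kL_k$, where the integer $U$ is chosen below. Define
$$F=\sum_{j=0}^J(w'_j+U\Delta_j)\,Q_{\sigma^j}(z_j).$$
This is a tree formula on our structure. On a diagonal tuple with common string $\sigma$, the $\Delta_j$ terms cancel and
$$F=\Lambda'(Q_\sigma)=U^{K-1}T(\sigma)L(\sigma)+h(\sigma).\tag{4}$$

*The leading term.* Since $\sum_j\Delta_j=0$, we can define the public quantity
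$$M=\sum_{j=0}^J\Delta_jT(\sigma^j)=\sum_{j=1}^J\Delta_j\big(T(\sigma^j)-T(\sigma^0)\big).$$
It is zero on diagonal tuples. We claim that two distinct tuples $(\sigma^j)$ and $(\pi^j)$, not both diagonal, have values of $M$ at least $|\Delta_J|/2$ apart.

The difference of these values is $\sum_{j\ge1}\Delta_jm_j$, where
$$m_j=T(\sigma^j)-T(\sigma^0)-T(\pi^j)+T(\pi^0),\qquad |m_j|\le2T_{\max}.$$
Suppose that all $m_j$ vanish. Without loss of generality, $\sigma^j\neq\sigma^0$ for some $j$. Property (i) gives $\sigma^0=\pi^0$, and injectivity of $T$ then makes the tuples equal. So some $m_j$ is nonzero.

For $i\neq j$, the distance $|z_j-z_i|$ lies between $B^{\max(i,j)}/2$ and $B^{\max(i,j)}$. Hence
$$B^{-e_j}\le|\Delta_j|\le2^JB^{-e_j},\qquad e_j=j^2+\sum_{i=j+1}^Ji.$$
Because $e_{j+1}-e_j=j$, we get $|\Delta_j|\ge(4T_{\max}+1)|\Delta_{j+1}|$ for $1\le j<J$. Lemma 2 proves the claim.

*Choosing $U$.* As a polynomial in $U$, the value $F$ equals $MU^{K+1}$ plus terms of lower degree with bounded coefficients. Also $1/|\Delta_J|$ is bounded. So there is a bounded $U\ge\max(3,4/|\Delta_J|)$ for which, on all inputs and for all colorings,
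$$|F/U^{K+1}-M|<|\Delta_J|/4.$$
With this choice $F$ is bounded.

We first check labels. On a nondiagonal tuple $|M|\ge|\Delta_J|/2$, so $F$ has the sign of $M$ and $|F|\ge1$. On an invalid diagonal tuple, (4) shows that $F$ has the sign of $L(\sigma)$ and $|F|\ge2$. On a valid tuple, $F=h(\sigma)$.

We now check comparisons. Equal tuples give equal values. Distinct tuples that are not both diagonal are ordered by $M$. Distinct diagonal tuples that are not both valid are ordered by the integer $T(\sigma)L(\sigma)$, by (ii), (4), and $U^{K-1}\ge3$. All these answers are public. □

### Putting it all together

It remains to simulate a learner from the table of $h$. The plan of making experiments predictable is due to Angluin and Kharitonov (1995). Choosing a separate construction for each exponent $c$ follows Daniely and Vardi (2021).

**Theorem 1** *Under Assumption 1, for every integer $c\ge1$ there is a constant $C$ with the following property. Let $\mathcal A$ be a randomized learner that runs in time polynomial in $n$, possibly with polynomial advice, and uses at most $n^c$ examples and experiments. Then for all sufficiently large $n$:*

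*(a) If $\mathcal A$ uses only LABEL experiments, then on every structure with $n$ leaves there are a causal tree with margin greater than $n^{-C}$ and a distribution for which $\mathcal A$ outputs a $\frac13$-predictor with probability less than $\frac12$.*

*(b) If $\mathcal A$ uses both LABEL and CMP, the same holds on some structure with $n$ leaves.*

*The CPT entries of these trees are rational numbers with $O(n\log n)$ bits.*

**Proof:** Take $r=2c+1$ and $\lambda=\lfloor\sqrt{n/(4^JK)}\rfloor$, so that $n=\Theta(\lambda^2)$. Use Lemma 5 for (a) and Lemma 6 for (b). By Lemma 1, each coloring gives a causal tree with $f=\frac12+\frac F{2H}$. Its margin is at least $1/(2H)$, which exceeds $n^{-C}$ for a constant $C$ that depends only on $c$ and the generator.

In both constructions, each node value is a sum of a constant number of products of $O(n)$ rationals with $O(\log n)$ bits. This gives the bound on the CPT entries.

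Fix one valid input $x_\sigma$ for each $\sigma\in V$, and let $D$ be uniform on these inputs. Suppose the theorem fails. Then for infinitely many $n$ there is a structure on which $\mathcal A$ succeeds with probability at least $1/2$ for every coloring. We build a distinguisher, giving it this structure and the public data as advice.

Given a table $Y:V\to\{-1,1\}$, the distinguisher runs $\mathcal A$ within its time and query budgets. It supplies examples $(x_\sigma,\frac12+\frac{Y(\sigma)}{2H})$ for uniform $\sigma\in V$. It answers experiments as in Definition 2, with $Y$ in place of $h$. This reads at most $2n^c=o(\lambda^r)$ entries of $Y$. It then accepts if the hypothesis predicts $Y(\sigma)$ on $x_\sigma$ for at least two thirds of all $\sigma\in V$. The distinguisher has polynomial size.

If $Y$ is the table of $h$, the simulation is exact, so the distinguisher accepts with probability at least $1/2$. If $Y$ is uniform, the entries not read during the run are independent uniform signs given that run. By Hoeffding's inequality it then accepts with probability $o(1)$. This contradicts Lemma 3. □

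**Corollary 1** *Under Assumption 1, no learner running in time $\mathrm{poly}(n,1/\gamma)$ finds $\frac13$–$\gamma$ models of all causal trees, with probability at least $1/2$, from $\mathrm{poly}(n)\cdot(1/\gamma)^{o(1)}$ examples, labels, and comparisons.*

**Proof:** Suppose the learner uses $O(n^{c})\cdot(1/\gamma)^{o(1)}$ of these. Take $C$ from Theorem 1 for the exponent $c+1$, and set $\gamma=n^{-C}$. The learner then runs in polynomial time and, for large $n$, uses at most $n^{c+1}$ examples and experiments. Thresholding its model contradicts Theorem 1(b). □

## The Learning Algorithms

We now show that polynomial dependence on $1/\gamma$ is enough. Both algorithms build a *rounding scheme*. Each node $v$ has a set $R_v$ of representative assignments to its leaves, with $R_v=\{0,1\}$ at a leaf. An internal node $v$ with parents $v',v''$ also has a map from $R_{v'}\times R_{v''}$ to $R_v$. To round an input, we visit the internal nodes in a fixed bottom-up order and replace the assignment under each by its image. The result is a representative of the root.

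### Learning from labels

The first algorithm combines Rabin's (1963) argument for isolated cut points with standard automata learning (Angluin 1987; Sakakibara 1990; Tadepalli and Russell 1998). We include it to locate the threshold.

**Theorem 2** *For causal trees with margin at least $\gamma>0$, an $\epsilon$-predictor can be found with probability $1-\delta$ from examples and labels, in time $\mathrm{poly}(n,1/\gamma,1/\epsilon,\log(1/\delta))$.*

**Proof:** Call two assignments under $v$ *separated* if some context gives them different labels. By (1), their values of $p_v$ then differ by at least $2\gamma$. So a pairwise separated set has at most $\kappa=1+1/(2\gamma)$ elements.

Start with empty $R_v$ at the internal nodes, and build the scheme bottom-up. Map each pair in $R_{v'}\times R_{v''}$ to a member of $R_v$ not yet known to be separated from it. If there is none, add the pair to $R_v$ and map it to itself. Thus $|R_v|\le\kappa$ at all times. Predict the label of the rounded input, which is queried in advance for each root representative.

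Suppose this prediction is wrong on an example. Query the label after each of its rounding steps. Some step changes the label, which shows that a pair is separated from its image. Record this fact and rebuild the scheme, keeping the existing representatives. There are at most $n\kappa^3$ such facts.

Test each scheme on $O(\epsilon^{-1}\log(n\kappa/\delta))$ fresh examples, and stop when one makes no mistake. By a union bound, it is an $\epsilon$-predictor with probability at least $1-\delta$. □

### Learning from comparisons

The second algorithm needs no margin. It sorts the assignments under each latent node and rounds each one to a sampled neighbor.

**Theorem 3** *For every causal tree, an $\epsilon$–$\gamma$ model can be found with probability $1-\delta$ from examples and comparisons, in time $\mathrm{poly}(n,1/\gamma,1/\epsilon,1/\delta)$.*

**Proof:** Let $m=\lceil7n/(\epsilon\gamma\delta)\rceil$, and treat the internal nodes in the rounding order. At $v$, draw $m$ fresh inputs and apply the rounding steps defined so far. Write the results as $(y_i,\bar y_i)$, and put $R_v=\{y_1,\dots,y_m\}$.

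Use CMP to look for a context $\bar y_i$ in which two members of $R_{v'}\times R_{v''}$ give different probabilities. If there is one, then by (1), comparisons in that context sort all the pairs by $p_v$ or by $-p_v$. Map each pair to the last representative that precedes it or ties with it, or to the first representative if none does. If there is no such context, map every pair to $y_1$.

We bound the expected change in $f$ caused by this step on an independent test input. Given the earlier steps, the test input and the $m$ samples are exchangeable.

- If a context was found, the change is at most the sum of the gaps on either side of the test value in the sorted list of all $m+1$ values of $p_v$. Each gap is adjacent to two values, and the gaps total at most 1. This case contributes at most $2/(m+1)$.
- If none was found, a change requires the test context to be the only one of the $m+1$ that distinguishes two pairs. This has probability at most $1/(m+1)$.

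Summing over the nodes, the fully rounded input $\hat x$ satisfies $\mathbb E|f(x)-f(\hat x)|\le3n/m$.

Finally, draw $m^2$ more examples. On input $x$, output $f(x')$ for the first of these examples with $\hat x'=\hat x$, or $1/2$ if there is none. The root has at most $m$ representatives, so by exchangeability the latter event has probability at most $m/(m^2+1)$. Otherwise $x'$ and $x$ have the same distribution given the scheme and $\hat x$.

The expected error is therefore at most $6n/m+1/m\le\epsilon\gamma\delta$. Two applications of Markov's inequality finish the proof. □

Together with Theorem 1, these algorithms determine the threshold.

**Corollary 2** *Suppose Assumption 1 holds. Fix $\epsilon=1/3$, $\delta=1/2$, and a function $\gamma(n)\in(0,1/2]$ whose value is given to the learner. Each of the following tasks can be done in time $\mathrm{poly}(n)$ if and only if $1/\gamma(n)$ is bounded by a polynomial.*

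*(a) Finding $\epsilon$-predictors from examples and labels for trees with margin at least $\gamma(n)$, on any fixed sequence of structures, one for each $n$.*

*(b) Finding $\epsilon$–$\gamma(n)$ models of all causal trees from examples and comparisons.*

**Proof:** Theorems 2 and 3 give sufficiency. Conversely, a polynomial-time learner uses at most $n^c$ examples and experiments for some $c$. Take $C$ from Theorem 1. If $1/\gamma(n)$ has no polynomial bound, then $\gamma(n)<n^{-C}$ infinitely often, and the learner fails for all large such $n$. □

## Conclusions

When the structure of a causal tree is known, exact experiments make the cost of learning independent of how small the relevant effects are. Assuming local pseudorandom generators with polynomial stretch, noiseless qualitative experiments cannot do the same. Large effects may cancel on natural inputs and leave a small effect that determines the label. An experiment that disturbs this balance reports only the large effects, which the learner already knows.

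The hard distributions are constructed adversarially, and we have not optimized the constant $C$, which grows quickly with $c$. Two questions remain open. One is whether the lower bound for comparisons holds on every structure. The other is whether labels suffice in polynomial time when the margin is inverse polynomial only on the support of $D$.
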